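# Ergodic Sum Rate Precoding with Statistical CSI: DoF-Optimal for Generic Eigenspaces, Logarithmically Suboptimal for Contiguous Beams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic WMMSE methods search for one linear precoder that maximizes the ergodic sum rate of a MIMO downlink. We compare the global optimum of that problem with the Shannon sum capacity, assuming fading that is independent over time, known to the receivers, and known only in distribution to the transmitter. We prove an outer bound on the sum degrees of freedom (DoF) for arbitrary transmit eigenspaces. For eigenspaces in general position, it gives the exact sum DoF for any number of users and antennas, and one linear precoder attains it. The conclusion changes for the contiguous beam supports used to model linear arrays. If $M$ single-antenna Rayleigh users hear the $M$ cyclic shifts of $r\le M/2$ consecutive beams, the best precoder obtains at most $2M/(r+1)$ DoF, whereas the channel has $\Theta((M/r)\log(r+1))$. For exact linear-array covariances with flat angular spectra of fixed width, the precoding optimum is $O(\log^2P)$ at power $P$, while rates linear in $P$ are achievable with sufficiently many antennas and users.

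***Index Terms***— Massive MU-MIMO, statistical CSI, ergodic sum rate, degrees of freedom, beam domain

## 1. INTRODUCTION

A base station (BS) with many antennas often has reliable channel statistics but no reliable instantaneous channel state information (CSI). The usual design assigns a fixed precoder to each user and maximizes the ergodic sum rate, with interference treated as noise. The stochastic proximal WMMSE algorithm of Zhao, Wang, Wang and Shi [1], its predecessor [2], and recent first-order methods [3] address this problem. We ask how much of the channel's capacity even a globally optimal solution can reach.

For large linear arrays, the eigenspace of a transmit covariance is approximated by consecutive DFT beams [4]. Beam-domain precoding is optimal for an upper bound on the ergodic sum rate [5] and for its deterministic equivalent [6]. These are comparisons among linear precoders. On the information-theoretic side, full-dimensional channel uncertainty leaves single-antenna users with one DoF in total, as conjectured in [7] and proved in [8]. Distinct low-rank eigenspaces allow more, and achievable DoF regions for overlapping eigenspaces appear in [9]. The beam model is also studied as topological interference management with cooperating transmitters. For cyclic supports of length $r$, $2/(r+1)$ DoF per user is achievable [10]. In large networks this value is known to be optimal for $r=2$, and optimal among linear schemes for $r=3$ [10, 11].

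To our knowledge, two questions remain. First, the sum DoF is unknown for many users with overlapping eigenspaces, even in general position. Second, it is unknown whether overlapping angular supports limit the multiplexing gain of the channel or only that of the precoder.

In this paper, we prove a converse for arbitrary codes and eigenspaces under memoryless fading (Theorem 3). It determines the sum DoF in general position, where the problem of [1] is DoF-optimal (Theorem 4). For single-antenna Rayleigh users with cyclic contiguous supports, we construct a scheme that gains a factor of order $\log r$ and show that this order is optimal (Theorem 7). The leading constant is not determined: the bounds differ by a factor $2\ln2<1.39$ when $r$ and $M/r$ are large. Theorem 8 gives a separation at finite power without the DFT approximation.

## 2. ERGODIC SUM RATE AND SUM CAPACITY

A BS with $M$ antennas serves $K$ users. User $k$ has $N_k$ antennas and receives

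$$\mathbf y_k(t)=\mathbf H_k(t)\mathbf x_t+\mathbf n_k(t),\qquad \mathbf H_k(t)=\mathbf G_k(t)\mathbf B_k, \tag{1}$$

where the noise is white and $\mathcal{CN}(\mathbf0,\mathbf I)$. The fixed matrix $\mathbf B_k\in\mathbb C^{r_k\times M}$ has orthonormal rows, and $N_k\le r_k$. Its row space $\mathcal S_k$ is the *eigenspace* of user $k$.

The matrices $\mathbf G_k(t)\in\mathbb C^{N_k\times r_k}$ are independent across users and i.i.d. over time, with finite second moment and finite differential entropy. User $k$ knows $\mathbf H_k(t)$, and the BS knows only the distributions. *Rayleigh fading* means that $\mathbf G_k$ is a nondegenerate circularly symmetric Gaussian matrix. A fixed estimate with full-rank Gaussian error corresponds to $r_k=M$.

The problem of [1], with equal weights and any numbers of streams, is

$$R_{\rm lin}(P)=\max_{\sum_k\|\mathbf V_k\|_F^2\le P}\ \sum_{k=1}^K\mathbb E\log\frac{\det\big(\mathbf I+\sum_{j}\mathbf H_k\mathbf V_j\mathbf V_j^H\mathbf H_k^H\big)}{\det\big(\mathbf I+\sum_{j\ne k}\mathbf H_k\mathbf V_j\mathbf V_j^H\mathbf H_k^H\big)}. \tag{2}$$

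Let $C(P)\ge R_{\rm lin}(P)$ be the sum capacity for independent messages under average power $P$. Define

$$d=\limsup_{P\to\infty}\frac{C(P)}{\log P},\qquad d_{\rm lin}=\limsup_{P\to\infty}\frac{R_{\rm lin}(P)}{\log P}.$$

Logarithms have base two, and $\eta_r=1+\frac12+\dots+\frac1r$. The floor of a complex vector acts on all real and imaginary parts.

## 3. MULTIPLEXING GAIN WITH STATISTICAL CSI

### 3.1. A Converse for Arbitrary Eigenspaces

For an ordering $\prec$ of the users and a set $A$ of users, put

$$\mathcal T_k(A)=\sum_{j\in A,\ j\prec k}\mathcal S_j,\qquad \gamma_k(A)=\min\big\{N_k,\ r_k-\dim(\mathcal S_k\cap\mathcal T_k(A))\big\},$$

and $\gamma(A,\prec)=\sum_{k\in A}\gamma_k(A)$. Thus each member of $A$ contributes the number of dimensions it adds to the earlier members, capped by its number of antennas.

Fix $P\ge16$ and a sequence of codes with vanishing error probability. Let $W=(W_1,\dots,W_K)$ be the uniform messages and $\mathbf x_t(W)$, $1\le t\le n$, the codeword. In this subsection, implied constants depend only on the channel model, and $n$ is sufficiently large.

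Write $Y_k=(\lfloor\mathbf H_k(t)\mathbf x_t(W)\rfloor)_{t\le n}$ and $G_k=(\mathbf G_k(t))_{t\le n}$. Each entry of $\mathbf y_k-Y_k$ has second moment at most $3$, so $I(W;\mathbf y_k\mid Y_k,G_k)\le nN_k\log3$. Fano's inequality then gives

$$H(W_k\mid Y_k,G_k)=O(n). \tag{3}$$

For each $k$, use fresh randomness to draw a message tuple $W^k$ from the conditional law of $W$ given $(Y_k,G_k,W_k)$. This is a conditional copy in the sense of Zhang and Yeung [12]. It has three properties:

- $(W^k,G_k)$ has the law of $(W,G_k)$.
- $W^k$ has the same $k$th message as $W$ and produces the same $Y_k$.
- $W^1,\dots,W^K$ are conditionally independent given $W$.

Let $s_{k,t}$ and $m_t$ be the least nonnegative integers with

$$\|\mathbf B_k(\mathbf x_t(W)-\mathbf x_t(W^k))\|\le2^{s_{k,t}},\qquad 2\max_{w\in\{W,W^1,\dots,W^K\}}\|\mathbf x_t(w)\|\le2^{m_t}.$$

Then $s_{k,t}\le m_t$. The power constraint and Jensen's inequality give

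$$2\sum_t\mathbb E\,m_t\le n\log P+O(n). \tag{4}$$

Let $\Lambda$ be the table of all these integers. A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\log e$. Hence, by concavity,

$$H(\Lambda)=O(n\log\log P). \tag{5}$$

The first lemma is an entropic form of the aligned image principle of [8]: distant codewords rarely have the same image.

**Lemma 1** *For every $k$,*

$$I(W;W^k)\le H(Y_k\mid G_k)-2N_k\sum_t\mathbb E\,s_{k,t}+O(n).$$

*Proof:* Each of $W$ and $W^k$ is independent of $G_k$. The chain rule, data processing and (3) give

$$I(W;W^k)+I(W,W^k;G_k)=I(W;W^k\mid G_k)\le H(Y_k,W_k\mid G_k)\le H(Y_k\mid G_k)+O(n).$$

Fix $t$, and put $\mathbf z=\mathbf B_k(\mathbf x_t(W)-\mathbf x_t(W^k))$ and $s=s_{k,t}$. Equality of the quantized outputs implies $\|\mathbf G_k(t)\mathbf z\|^2\le2N_k$.

If $s\ge1$, multiply $\mathbf G_k(t)$ on the right by a unitary matrix with first column $\mathbf z/\|\mathbf z\|$, and scale the first column of the product by $2^s$. If $s=0$, leave the matrix unchanged. For $s\ge1$ we have $2^s<2\|\mathbf z\|$, so the result always has squared Frobenius norm at most $\|\mathbf G_k(t)\|_F^2+8N_k$. Its differential entropy given $\mathbf z$ is therefore at most a constant. The transformation has real Jacobian $2^{2N_ks}$, so

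$$h(\mathbf G_k(t)\mid W,W^k)\le-2N_k\,\mathbb E\,s_{k,t}+O(1).$$

Since $h(G_k)=n\,h(\mathbf G_k(1))$ is finite, $I(W,W^k;G_k)\ge2N_k\sum_t\mathbb E\,s_{k,t}-O(n)$. ■

The next lemma bounds what one copy adds to the earlier ones. Define

$$A_{t,u}=\{j:s_{j,t}\le u\}.$$

These random sets do not depend on the ordering.

**Lemma 2** *Fix an ordering and a user $k$, and let $Z=(W^j)_{j\prec k}$. Then*

$$I(W;W^k\mid Z)\le2\sum_t\mathbb E\sum_{u=s_{k,t}}^{m_t-1}\gamma_k(A_{t,u})+O(n\log\log P).$$

*Proof:* We construct a variable that is nearly determined by $Z$ and also by $W^k$.

**Step 1:** For each $t$, consider the increasing chain of subspaces

$$\mathcal K_u=\begin{cases}\{0\},&u<s_{k,t},\\ \mathcal S_k\cap\mathcal T_k(A_{t,u}),&s_{k,t}\le u<m_t,\\ \mathcal S_k,&u\ge m_t.\end{cases}$$

As a function of $\Lambda$, choose an orthonormal basis of rows $\mathbf f_1,\dots,\mathbf f_{r_k}$ for $\mathcal S_k$ that contains a basis of every $\mathcal K_u$. Let $b_i$ be the least $u$ with $\mathbf f_i\in\mathcal K_u$, and number the rows so that $b_1\ge b_2\ge\cdots$. Exactly $r_k-\dim\mathcal K_u$ of the $b_i$ exceed $u$. Therefore

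$$\sum_{i\le N_k}b_i=\sum_{u\ge0}\min\{N_k,r_k-\dim\mathcal K_u\}=N_ks_{k,t}+\sum_{u=s_{k,t}}^{m_t-1}\gamma_k(A_{t,u}). \tag{6}$$

Let $Q$ consist of $\Lambda$ and the numbers $\lfloor2^{-b_i}\mathbf f_i\mathbf x_t(W)\rfloor$ for all $i,t$.

**Step 2:** Given $(\Lambda,W^k)$, each of these numbers has $O(1)$ possible values, because $\mathbf f_i\in\mathcal S_k$ and $b_i\ge s_{k,t}$.

The same holds given $(\Lambda,Z)$. If $b_i=m_t$, the number is bounded. Otherwise $\mathbf f_i=\sum_j\mathbf c_j\mathbf B_j$, where the sum is over earlier users with $s_{j,t}\le b_i$. The minimum-norm coefficients are bounded by a constant, since there are only finitely many sets of users. Thus $\mathbf f_i\mathbf x_t(W)$ is within $O(2^{b_i})$ of the known value $\sum_j\mathbf c_j\mathbf B_j\mathbf x_t(W^j)$.

Together with (5), this yields

$$I(Z;W^k)\ge H(Q)-H(Q\mid Z)-H(Q\mid W^k)\ge H(Q)-O(n\log\log P). \tag{7}$$

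**Step 3:** Given $(Q,G_k)$, the noiseless output at time $t$ is a known vector plus

$$\sum_i\mathbf H_k(t)\mathbf f_i^H\,2^{b_i}\xi_i,\qquad|\xi_i|\le\sqrt2.$$

By QR factorization, a unitary change of output coordinates places $\mathbf H_k(t)\mathbf f_i^H$ in the first $i$ coordinates for every $i\le N_k$. The $j$th coordinate of the sum is then $O(\|\mathbf G_k(t)\|2^{b_j})$. Comparing volumes shows that the quantized output has at most $\prod_{j\le N_k}O\big((1+\|\mathbf G_k(t)\|)^24^{b_j}\big)$ possible values. Hence

$$H(Y_k\mid G_k)\le H(Q)+2\sum_t\mathbb E\sum_{i\le N_k}b_i+O(n). \tag{8}$$

Conditional independence of the copies gives $I(W;W^k\mid Z)=I(W;W^k)-I(Z;W^k)$. Substitute Lemma 1 and (6)–(8). Both $H(Q)$ and the terms $N_ks_{k,t}$ cancel. ■

**Theorem 3** *For the channel (1) and every probability distribution on orderings,*

$$C(P)\le\Big(\max_A\ \mathbb E_\prec\,\gamma(A,\prec)\Big)\log P+O(\log\log P).$$

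*Proof:* The copies together determine $W$. For each ordering, the chain rule and Lemma 2 give

$$H(W)\le2\sum_t\mathbb E\sum_{u=0}^{m_t-1}\gamma(A_{t,u},\prec)+O(n\log\log P).$$

Average over an ordering drawn independently of the sets $A_{t,u}$, and apply (4). ■

The bound says that at each time and signal level, any code behaves as if it served one set $A$ of users. A user whose eigenspace is spanned by earlier members of $A$ contributes nothing at that level.

### 3.2. Eigenspaces in General Position

The eigenspaces are *in general position* if $\dim\sum_{k\in A}\mathcal S_k=\min\{M,\sum_{k\in A}r_k\}$ for every $A$. Independent uniformly drawn eigenspaces have this property almost surely. Put $e_k=r_k-N_k$.

**Theorem 4** *If the eigenspaces in (1) are in general position, then*

$$d=d_{\rm lin}=\max_{A\ne\emptyset}v(A),\qquad v(A)=\min\Big\{\sum_{k\in A}N_k,\ M-\sum_{k\in A}e_k+\min_{k\in A}e_k\Big\}.$$

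*Proof:* **Step 1 (converse):** Order the users by nonincreasing $e_k$. Given $A\ne\emptyset$, let $A'$ be its shortest initial segment whose ranks sum to at least $M$, or $A$ itself if there is none. Later members contribute zero. If $k$ is the last member of $A'$ and $F=A'\setminus\{k\}$, general position gives

$$\gamma(A,\prec)=\sum_{j\in F}N_j+\min\Big\{N_k,\ M-\sum_{j\in F}r_j\Big\}=v(A').$$

Theorem 3 proves the upper bound.

**Step 2 (choice of subspaces):** Take a maximizer $A$ of least cardinality. Let $k\in A$ have the least $e_k$, and put $F=A\setminus\{k\}$. Then $\sum_Fr_j<M$, since otherwise $v(F)\ge v(A)$. Consequently the $\mathcal S_j$, $j\in F$, form a direct sum. Its intersection with $\mathcal S_k$ has dimension $a=(\sum_Ar_j-M)_+$.

Choose a subspace $\mathcal U_0$ of this intersection with dimension $\min\{a,e_k\}$. Extend it to $\mathcal U_k\subseteq\mathcal S_k$ of dimension $e_k$. For $j\in F$, the $\mathcal S_j$-components of $\mathcal U_0$ span at most $e_k\le e_j$ dimensions. Extend their span to $\mathcal U_j\subseteq\mathcal S_j$ of dimension $e_j$.

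Let $\mathcal U=\sum_A\mathcal U_j$. Since $\mathcal U_0$ lies in both $\mathcal U_k$ and $\sum_F\mathcal U_j$,

$$D:=\dim\Big(\sum_A\mathcal S_j\Big)-\dim\mathcal U\ \ge\ \sum_AN_j-a+\min\{a,e_k\}=v(A).$$

**Step 3 (precoder):** Choose rows $\mathbf f_1,\dots,\mathbf f_D$ that are independent modulo $\mathcal U$, each from the eigenspace of some member of $A$. Choose columns $\mathbf v_i$ annihilated by $\mathcal U$ with $\mathbf f_{i'}\mathbf v_i=\delta_{ii'}$. Assign stream $\mathbf v_i$ to the user who supplied $\mathbf f_i$.

Put $\mathbf V=[\mathbf v_1,\dots,\mathbf v_D]$. For $j\in A$, the matrix $\mathbf B_j\mathbf V$ has rank at most $r_j-e_j=N_j$. Its row space contains the unit rows indexed by user $j$'s streams. Deleting those columns therefore lowers its rank by the number of those streams.

Since $\mathbf G_j$ has a density, it is almost surely injective on the range of $\mathbf B_j\mathbf V$. Scale $\mathbf V$ to power $P$. By dominated convergence, each expected log-determinant in (2) for $j\in A$ has pre-log equal to the corresponding rank. Thus $d_{\rm lin}\ge D$. ■

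If all users have rank $r$ and $N$ antennas, the formula becomes

$$d=\min\big\{KN,\ N\lfloor M/r\rfloor+\min\{N,\ M\bmod r\}\big\}. \tag{9}$$

It runs from $\min\{KN,M\}$ at $r=N$ to $N$ at $r=M$.

### 3.3. A Scheme for Contiguous Beams

From now on, users have one antenna and Rayleigh fading. Call a set of users *irredundant* if no member's eigenspace lies in the sum of the other members' eigenspaces.

**Lemma 5** *For such users, $d_{\rm lin}$ is the largest size of an irredundant set.*

*Proof:* In an irredundant set, each member has a beamformer that it receives and all other members do not. This proves achievability.

For the converse, put $S_k=\|\mathbf B_k\mathbf V_k\|_F^2$ and $J_k=\sum_{j\ne k}\|\mathbf B_k\mathbf V_j\|_F^2$. Uniformly over $\mathbf Q\succeq\mathbf0$,

$$\mathbb E\log(1+\mathbf G_k\mathbf Q\mathbf G_k^H)=\log(1+\operatorname{Tr}\mathbf Q)+O(1).$$

The upper bound is Jensen's inequality. For the lower bound, keep the largest eigenvalue of $\mathbf Q$ and use the finiteness of $\mathbb E\log|g|^2$ for Gaussian $g$. User $k$'s rate is thus at most $\big(\log\frac{S_k}{1+J_k}\big)_++O(1)$.

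There is a constant $c\ge1$ such that $S_k\le c\max_{j\in F}J_j$ whenever $k\notin F$ and $\mathcal S_k\subseteq\sum_F\mathcal S_j$. This follows by expressing $\mathbf B_k$ through the $\mathbf B_j$. Hence $\{k:1+J_k\le2^u<S_k/c\}$ is irredundant for each real $u$, and it is empty outside $[0,\log P]$. Integrating its size over $u$ bounds the sum rate up to $O(1)$. ■

In the *beam model*, every eigenspace is spanned by a subset of one orthonormal basis, whose elements are called beams. We say that the user *hears* this subset. In the *cyclic model*, $K=M>r$ and user $k$ hears beams $k,\dots,k+r-1$ modulo $M$.

Near the left edge of a group of supports, the users hear nested sets of beams. Near the right edge, the nesting is reversed. Our scheme delivers each common message to half of its audience at one edge and to the other half at the other edge. The two-user version of this idea is the alternating-connectivity gain of Sun, Geng and Jafar [13], and common messages for subsets are standard in rate splitting [14]. Here all dyadic audience sizes operate simultaneously.

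**Lemma 6** *In the cyclic model, let $w=2^L\le r$ for an integer $L\ge0$, and let $q=\lfloor M/(r+2w-1)\rfloor$. Then $d\ge q(L+2)$.*

*Proof:* Assume $q\ge1$. For $0\le l\le L$ and every cyclic interval $I$ of $2^l$ users, create an independent message with an independent Gaussian codebook. All members of $I$ will decode it, and its rate is credited to one of them.

A *cluster* consists of users $c+1,\dots,c+2w$, who together hear $r+2w-1$ beams. For each $0\le l\le L$, the cluster sends two streams:

- Beam $c+2^l$ carries the message of its first $2^l$ users.
- Beam $c+2w-2^l+r$ carries the message of its last $2^l$ users.

Since $w\le r$, the cluster members who hear each of these beams are exactly the members of its interval. Place $q$ clusters on disjoint sets of beams, and divide time equally among the $M$ cyclic shifts of this arrangement. Give each stream power $p=P/(2q(L+1))$.

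Each user decodes its messages in decreasing order of interval size. For interval $I$, it uses only the slots in which it belongs to a cluster and $I$ is the smallest interval that it hears. All other streams it hears in those slots belong to supersets of $I$. They have already been decoded and can be subtracted.

An interval appears at the left end of a cluster in a fraction $q/M$ of the slots, and at the right end in another fraction $q/M$. For $l\ge1$, the former slots serve its right half and the latter serve its left half. For $l=0$, both serve its only member.

Let $R(p)=\log P-O(1)$ be the least interference-free ergodic rate of a user on a beam that it hears. Successive decoding achieves the sum rate

$$M\Big(\frac{2q}M+L\frac qM\Big)R(p)=q(L+2)R(p). \tag{10}$$

This has pre-log $q(L+2)$. ■

### 3.4. Performance Analysis

**Theorem 7** *Consider single-antenna Rayleigh users. In the cyclic model:*

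*(a) $2\lfloor M/(r+1)\rfloor\le d_{\rm lin}\le2M/(r+1)$.*

*(b) The sum DoF satisfies*

$$\max_{0\le L\le\log r}\ (L+2)\Big\lfloor\frac M{r+2^{L+1}-1}\Big\rfloor\ \le\ d\ \le\ \frac{2M}r\,\eta_r,$$

*where $L$ is an integer. Thus $d=\Theta((M/r)\log(r+1))$ uniformly for $M\ge2r$. If $r\to\infty$ and $M/r\to\infty$, then*

$$1-o(1)\le\frac d{(M/r)\log r}\le2\ln2+o(1).$$

*(c) If $r\le3$ and $r+1$ divides $M$, then $d=d_{\rm lin}$. If $r\ge4$ and $r+3$ divides $M$, then $d>d_{\rm lin}$.*

*In any beam model whose supports are intervals of $\{1,\dots,M\}$:*

*(d) $d\le2\eta_Kd_{\rm lin}$.*

*Proof:* Call $k\in A$ *new* if it hears a beam that no earlier member of $A$ hears. Then $\gamma(A,\prec)$ counts the new users.

In the cyclic model, let $g_k$ be the sum of the distances from $k$ to its two cyclic neighbors in $A$, with $g_k=2M$ if $|A|=1$. We have $\sum_Ag_k=2M$. If $g_k\le r$, these neighbors hear every beam of $k$.

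**(a)** An irredundant set has $g_k\ge r+1$ for every member, so Lemma 5 gives the upper bound. For the lower bound, place pairs of adjacent users on disjoint blocks of $r+1$ beams.

**(b)** The lower bound is Lemma 6. For the upper bound, use a uniformly random ordering and fix $A$.

For a new user $k$, let $b$ be the last of its beams on which it is the earliest listener in $A$. If $b=k+r-1$, then $k$ is earliest in $A\cap[k,k+r-1]$. Otherwise $k$ also hears beam $b+1$, whose only additional listener is user $j=b+1$. That user must belong to $A$ and be earliest in $A\cap[j-r+1,j]$. Distinct new users have distinct $b$. As in the analysis of sliding-window minima [15], it follows that

$$\mathbb E\,\gamma(A,\prec)\le\sum_{k\in A}\frac1{|A\cap[k,k+r-1]|}+\sum_{j\in A}\frac1{|A\cap[j-r+1,j]|}.$$

In either sum, the terms indexed by any $r$ consecutive positions are at most $1,\frac12,\dots,\frac1r$ in some order. Averaging over all $M$ such windows bounds each sum by $M\eta_r/r$. Apply Theorem 3.

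For the uniform estimate, take $2^L$ to be the largest power of two not exceeding $(r+1)/2$. For the asymptotic estimate, use $r/\log r$ in place of $(r+1)/2$.

**(c)** For $r\le3$, it suffices to find a random ordering under which each $k\in A$ is new with probability at most $g_k/(r+1)$. This is automatic when $g_k>r$, which covers $r=1$.

For $r=2$, use a uniform ordering. A user with $g_k=2$ follows both neighbors with probability $1/3$.

For $r=3$, $M$ is even. Put a randomly chosen parity class first, and order each class uniformly. A user follows both neighbors with probability $1/2$ if $g_k=2$, and with probability $1/4$ if $g_k=3$. Theorem 3 and (a) now give equality.

For $r\ge4$, Lemma 6 with $L=1$ gives $d\ge3M/(r+3)>2M/(r+1)$.

**(d)** Repeatedly select a remaining support with the least right endpoint, and remove as one group all remaining supports containing that point. The selected supports are disjoint, so Lemma 5 bounds the number of groups by $d_{\rm lin}$.

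A new user must extend further left or further right than every earlier member of $A$ in its group. Under a uniform ordering, each direction contributes at most $\eta_K$ users per group in expectation. Apply Theorem 3. ■

At a fixed angular spread $r/M\le1/2$, the pre-log of (2) therefore stays bounded as the array and the user population grow, while the channel's pre-log grows like $\log M$.

The beam model sets all eigenvalues outside a support to zero. The separation persists without this idealization. Let $\mathbf a(\phi)=(e^{2\pi im\phi})_{0\le m<M}$ be the steering row of a uniform linear array. Give user $k$ a Rayleigh channel row $\mathbf h_k$ with

$$\mathbb E\,\mathbf h_k^H\mathbf h_k=\frac1\Delta\int_{I_k}\mathbf a(\phi)^H\mathbf a(\phi)\,d\phi, \tag{11}$$

where $I_k\subset\mathbb R/\mathbb Z$ is a closed arc of length $\Delta\in(0,1)$.

**Theorem 8** *Fix $P>0$ and $\Delta$ in model (11). For all $M$, $K$ and arcs,*

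$$R_{\rm lin}(P)\le2\lceil1/\Delta\rceil\big(2+\ln(1+P/\Delta)\big)\log(1+P/\Delta).$$

*For the arcs $I_k=[k/K,\ k/K+\Delta]$,*

$$\liminf_{K\to\infty}\ \liminf_{M\to\infty}\ C(P)\ge\frac{P\log e}{2\Delta}.$$

*Proof:* **Step 1:** Define measures $\nu_j(d\phi)=\|\mathbf a(\phi)\mathbf V_j\|^2d\phi/\Delta$. By Parseval's identity, their masses sum to at most $P/\Delta$. The mean signal and interference powers of user $k$ are $S_k=\nu_k(I_k)$ and $J_k=\sum_{j\ne k}\nu_j(I_k)$.

Let $X=\sum_{j\ne k}\|\mathbf h_k\mathbf V_j\|^2$. This Gaussian quadratic form satisfies $\mathbb Ee^{-tX}\le(1+tJ_k)^{-1}$ for $t\ge0$. Tilting the law of $\mathbf h_k$ by $e^{-tX}$ can only decrease its covariance. Hence

$$\mathbb E\frac{\|\mathbf h_k\mathbf V_k\|^2}{1+X}\le S_k\int_0^\infty\frac{e^{-t}\,dt}{1+tJ_k}\le\frac{\beta S_k}{1+J_k},\qquad\beta=2+\ln(1+P/\Delta),$$

where the last inequality follows by splitting the integral at $t=1$. By Jensen's inequality and $1+\beta x\le(1+x)^\beta$, user $k$'s rate is at most $\beta\log(1+S_k/(1+J_k))$.

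**Step 2:** Choose $\lceil1/\Delta\rceil$ equally spaced points. Assign each arc to a point that it contains, and split it there into left and right parts. Split $S_k$ accordingly, using $\log(1+x+y)\le\log(1+x)+\log(1+y)$.

The parts on one side of one point are nested. List them in increasing order, and let $S'_k$ be their signal powers. Then $J_k\ge\sum_{j<k}S'_j$, so

$$\sum_k\log\Big(1+\frac{S'_k}{1+J_k}\Big)\le\log\Big(1+\sum_kS'_k\Big)\le\log(1+P/\Delta).$$

There are $2\lceil1/\Delta\rceil$ such lists, which proves the first claim.

**Step 3:** Put $r=\lfloor\Delta K\rfloor$, and choose $\theta$ strictly between the fractional part of $\Delta K$ and $1$. Use the unit beams $\mathbf u_b=\mathbf a(\psi_b)^H/\sqrt M$ at angles $\psi_b=(b+\theta)/K$. No such angle is an endpoint of an arc, and $\psi_b\in I_k$ exactly when $b\in\{k,\dots,k+r-1\}$ modulo $K$.

The function $|\mathbf a(\phi)\mathbf u_b|^2$ is a Fejér kernel centered at $\psi_b$. As $M\to\infty$, the variance of $\mathbf h_k\mathbf u_b$ thus tends to $1/\Delta$ if $\psi_b\in I_k$, and to zero otherwise.

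Run the scheme of Lemma 6 on these $K$ beams, treating leakage as noise. For fixed $K$ the leakage vanishes, and (10) tends to

$$q(L+2)\,\mathbb E\log\Big(1+\frac{P|g|^2}{2q(L+1)\Delta}\Big),\qquad g\sim\mathcal{CN}(0,1).$$

As $K\to\infty$, we may let $L\to\infty$ while keeping $2^L\le r$ and $q\ge1$. By dominated convergence, this expression tends to $P\log e/(2\Delta)$. ■

The construction needs a number of users exponential in $P$ to approach this limit. Theorem 8 is therefore a statement about large systems.

## 4. NUMERICAL RESULTS

The following values are evaluations of the formulas above, not simulations.

Take the dimensions used in [1], namely $M=64$, $K=8$ and $N=4$, with rank-$r$ eigenspaces in general position. For $r=8,12,16,32,64$, equation (9) gives $d=32,24,16,8,4$. Problem (2) attains each value.

For the cyclic model, Theorem 7 gives the following bounds.

| $M=K$ | $r$ | Upper bound on $d_{\rm lin}$ | DoF achieved by Lemma 6 | Upper bound on $d$ |
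|---|---|---|---|---|
| 64 | 16 | 7 | 10 | 27.1 |
| 64 | 32 | 3 | 6 | 16.3 |
| 256 | 64 | 7 | 15 | 38.0 |
| 1024 | 256 | 7 | 21 | 49.0 |

With 64 antennas and supports of 32 beams, the scheme has at least twice the pre-log of the global optimum of (2).

## 5. CONCLUSIONS

Under memoryless fading with receiver CSI, the value of ergodic sum rate precoding depends on the geometry of the eigenspaces. In general position, one linear precoder attains the sum DoF, which we determined exactly. For single-antenna Rayleigh users with interval supports, it loses at most a factor logarithmic in the number of users, and cyclic supports of length $r\le M/2$ produce a loss of order $\log(r+1)$. The leading constant in the cyclic model remains open. So does the converse for longer coherence times, which can change the DoF of partially connected networks [16].
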